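# Distributed optimization with different local constraints: how many auxiliary variables does a stable continuous algorithm need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact penalty dynamics solve distributed convex problems with different local constraints without dual variables, but they are discontinuous. We determine what continuity costs. We consider time-invariant algorithms that are continuous in the state and the data, have locally uniformly bounded trajectories, and converge from every admissible initial state to a stable set of optimal equilibria. Suppose that independently initialized agents exchange their decisions in $\mathbb R^m$ and a prescribed pattern of auxiliary scalar signals. We prove that such an algorithm exists if and only if every partition of the agents into $p$ groups is crossed by at least $m(p-1)$ auxiliary signals. Necessity allows arbitrary continuous local computation and holds even for a common quadratic cost with box constraints. We also treat unrestricted communication, with $a$ costs and $b<m$ constraint sets accessed only through a fixed number of proximal and projection calls per step. For $a+b\ge2$, the least state dimension is exactly $m(a+b-1)$. This extends the minimal lifting theorems of Ryu and of Malitsky and Tam from linear to nonlinear schemes.**

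## I. Introduction

In distributed optimization, agents must agree on a decision that minimizes the sum of their private costs and respects their private constraints, such as capacity limits. Most algorithms that reach the exact solution carry multipliers or integrators besides the decision variables [2]–[4]. These auxiliary variables must be stored and often transmitted. Diminishing step sizes avoid them [5], but make the algorithm time-varying.

Liu, Liang, and Hong [1], building on [6], gave a time-invariant algorithm for different local constraints that has no auxiliary variables. It is the subgradient flow of an exact penalty function, and it converges from every initial state, exponentially for strongly convex costs. Its right-hand side is discontinuous. Could a well-designed continuous algorithm achieve the same saving, or part of it?

Existing lower bounds concern algorithms of a prescribed form. Impossibility results are known for a class of consensus and gradient laws without auxiliary states [7], and for a class of linear algorithms with one state vector per agent [8]. Ryu [9] proved that no linear resolvent splitting handles three monotone operators on $\mathbb R^m$ with a single state vector. Malitsky and Tam [10] proved that a linear scheme calling each of $N$ resolvents once needs $N-1$ state vectors, and [11] incorporates forward steps. These arguments do not apply to nonlinear encodings or state-dependent gains.

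Nonlinear messages have been studied in economics, where one bounds the dimension of the messages that verify an optimal allocation [12], [13]. The step of pasting equilibria together, which we use below, comes from that literature. So does the observation that stability can require additional messages [14]. Verification alone cannot give our network bound, because for box constraints it suffices to name one active agent per coordinate.

The main contributions are as follows. They concern continuous time-invariant algorithms that solve the problem stably, in the sense of Definition 1.

1) For independently initialized agents on any connected undirected graph, we characterize the patterns of auxiliary signals that admit such an algorithm (Theorem 4.2). With $n$ agents, the minimum total is $m(n-1)$, compared with none in [1]. Different box constraints alone force this cost.

2) We show that $m(n-1)$ auxiliary states are necessary when each update uses the whole network state but the data of only one agent. This holds even if the initial state is confined to a closed invariant set that does not depend on the data (Theorem 4.3).

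3) We prove the minimal lifting bound for nonlinear proximal schemes with any fixed number of adaptive calls (Theorem 4.4). It is exact when there are fewer than $m$ constraint sets. For continuous semialgebraic schemes it needs no convergence or stability assumption, and so it contains the lower bounds of [9], [10] in finite dimension.

Section II collects the tools, and Section III defines the problem and the algorithms. Section IV proves the results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $e_i$ the $i$th unit vector, $\mathbf 1$ the vector of ones, and $[t]_+=\max\{t,0\}$. The indicator function of a set $S$ is $\iota_S$. Finite convex functions carry the topology of locally uniform convergence, and nonempty compact convex sets carry the Hausdorff metric.

Let $h=f+\iota_S$, where $f$ is finite and convex, and $S$ is nonempty, compact and convex or equals $\mathbb R^m$. For a positive definite matrix $H$, define
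$$\operatorname{prox}^H_h(q)=\arg\min_u\Big\{h(u)+\tfrac12(u-q)^{\mathrm T}H(u-q)\Big\}.$$
Thus $u=\operatorname{prox}^H_h(q)$ if and only if $H(q-u)\in\partial h(u)$. We omit $H$ when it is the identity. This point depends continuously on $(q,H,f,S)$ [15, Ch. 7].

*Lemma 2.1:* Let $h_1,\dots,h_N$ have the above form. Suppose that their sum is strongly convex, with minimizer $x^*$, and that their sets have a common interior point. Then there are $y_i\in\partial h_i(x^*)$ with $\sum_iy_i=0$. Over a compact family of such problems, $x^*$ and the $y_i$ are bounded.

*Proof:* Existence is the subdifferential sum rule, and $x^*$ is continuous in the data [15]. Near a given problem, all the sets contain a fixed ball with center $\hat x$ and radius $r>0$. On this ball $h_i-h_i(x^*)\le C$ for a fixed $C$. The subgradient inequality gives $r\|y_i\|+\langle y_i,\hat x-x^*\rangle\le C$. Summing yields $r\sum_i\|y_i\|\le NC$. ■

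The next lemma is a standard form of the Knaster–Kuratowski–Mazurkiewicz principle [16].

*Lemma 2.2:* A continuous self-map of a convex polytope that sends each facet into itself is surjective.

Indeed, its restriction to the boundary is homotopic to the identity along segments in the facets, so it omits no interior point.

*Lemma 2.3 (Rado's theorem, defect form [17]):* Let $L_1,\dots,L_K$ be subspaces of a Euclidean space. Suppose that
$$\dim\sum_{k\in J}L_k+K-|J|\ge r\quad\text{for all }J\subset\{1,\dots,K\}.$$
Then there are vectors $B_k\in L_k$ whose span has dimension at least $r$.

For a subset of a Euclidean space, $\dim$ denotes topological dimension. It is monotone under inclusion, and $\dim\mathbb R^k=k$.

*Lemma 2.4 ([18, Chs. III, VI]):* Let $X,Y$ be subsets of Euclidean spaces.

(i) If $X$ is a countable union of compact sets of dimension at most $d$, then $\dim X\le d$.

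(ii) If $X$ is compact and all fibers of a continuous map $X\to Y\times\mathbb R^k$ have dimension at most $d$, then $\dim X\le\dim Y+k+d$.

(iii) If $X$ is compact and $\dim X<M$, then every continuous map $X\to\mathbb R^M$ is a uniform limit of continuous maps that omit $0$.

## III. Problem Formulation

Consider $n\ge2$ agents on a graph $\mathcal G=(\mathcal V,\mathcal E)$, with neighbor sets $\mathcal N_i$. Agent $i$ holds the data $D_i=(f_i,S_i)$. The instance $D=(D_1,\dots,D_n)$ is the problem
$$\min_{x\in\mathbb R^m}\ \sum_{i\in\mathcal V}f_i(x)\quad\text{s.t. }x\in S_i,\ i\in\mathcal V.\tag{1}$$
The following assumptions hold throughout.

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is strongly convex and may be nonsmooth.

*Assumption 2:* The sets $S_i$ are compact and convex and have a common interior point.

*Assumption 3:* The graph $\mathcal G$ is undirected and connected.

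Denote the solution by $x^*$. Our lower bounds on networks use only the *box problems*
$$f_i(x)=\tfrac12\|x-\mathbf 1\|^2,\qquad S_i=\prod_{l=1}^m[-1,\beta_{il}],\qquad\beta_{il}\in[0,1].\tag{2}$$
For these, the $l$th coordinate of $x^*$ is $\min_i\beta_{il}$.

A *continuous algorithm* has a state space $\Sigma$, which is a nonempty closed subset of a Euclidean space and does not depend on $D$. Its dynamics are
$$\dot s=F(s,D)\qquad\text{or}\qquad s^+=s+F(s,D).\tag{3}$$
The map $F$ and the outputs, which estimate $x^*$, are jointly continuous in $(s,D)$. Every initial state in $\Sigma$ is required to generate a unique forward trajectory $\varphi(t,s,D)$ that stays in $\Sigma$ for all $t\ge0$. By the usual continuous dependence theorem, $\varphi(t,\cdot,\cdot)$ is continuous. Write $E(D)=\{s\in\Sigma:F(s,D)=0\}$.

*Definition 1:* A continuous algorithm *stably solves* a class of instances if the following hold on that class.

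(C1) Every trajectory approaches $E(D)$, and at every equilibrium all outputs equal $x^*$.

(C2) For each $\bar s\in E(D)$ and $\varepsilon>0$, trajectories that start sufficiently near $\bar s$ stay within $\varepsilon$ of $E(D)$.

(C3) For each initial state and each compact set of instances, the resulting trajectories lie in one bounded set.

*Remark 1:* No rate is required, and $E(D)$ may be unbounded. Conditions (C2) and (C3) hold whenever every $E(D)$ is compact and globally asymptotically stable. To see (C3), take a large ball that $\varphi(T,\cdot,D)$ maps into its interior for some $T$. This inclusion persists for nearby instances.

A *signal pattern* is a list of auxiliary scalar signals $w_1,\dots,w_K$. Signal $k$ has an owner $j$ and an audience $\mathcal A_k$ that hears it, with $j\in\mathcal A_k\subset\{j\}\cup\mathcal N_j$. It *crosses* a partition of $\mathcal V$ if its audience meets at least two groups.

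A *network algorithm* with this pattern is a continuous algorithm with $\Sigma=\Sigma_1\times\dots\times\Sigma_n$ in which $F$ is evaluated as follows.

1) Agent $i$ computes its output $x_i$ from $(s_i,D_i)$ and shows it to its neighbors.
2) The signals are produced in order. The owner computes each one from its own state and data, its neighbors' outputs, and the earlier signals it hears.
3) Agent $i$ computes its block $F_i$ from its own state and data, its neighbors' outputs, and all signals it hears.

These maps are continuous and otherwise arbitrary. They may depend on the graph and on the agent's identity. Private states may have any finite dimension, and signals may depend on the data or be relayed over several hops. The product form of $\Sigma$ means that agents are initialized independently, as in [1].

## IV. Main Results

We first turn stability into a topological property of the equilibria. We then design an algorithm and prove the matching lower bounds.

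### A. Reduction to a Covering Problem

Let $\theta\mapsto D(\theta)$ be a continuous family of instances, indexed by a compact subset $\Theta$ of a Euclidean space. Define the closed set
$$\mathcal Z=\{(s,\theta)\in\Sigma\times\Theta:s\in E(D(\theta))\}.$$
An equilibrium need not be selectable continuously in $\theta$, but stability gives an approximate selection.

*Lemma 4.1:* Suppose that the algorithm stably solves this family. Then there is a compact $\Omega\subset\Sigma$ with the following property. For every $\varepsilon>0$, some continuous map $\sigma:\Theta\to\Omega$ has all pairs $(\sigma(\theta),\theta)$ within $\varepsilon$ of $\mathcal Z_\Omega=\mathcal Z\cap(\Omega\times\Theta)$.

*Proof:* Fix an initial state $s^0$ and put $\sigma_t(\theta)=\varphi(t,s^0,D(\theta))$ for integers $t\ge0$. These maps are continuous. By (C3), they take values in one compact set $\Omega$. By compactness, it suffices to show that if $t_j\to\infty$, $\theta_j\to\theta$ and $\sigma_{t_j}(\theta_j)\to s$, then $s\in E(D)$, where $D=D(\theta)$.

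Pass to a diagonal subsequence along which $\sigma_{t_j-k}(\theta_j)$ converges to some $r_k\in\Omega$ for every integer $k\ge0$. Continuity gives $\varphi(k,r_k,D)=s$. Let $r$ be a cluster point of $(r_k)$. By (C1) and (C3), the trajectory from $r$ has a cluster point $\bar s\in E(D)$ along integer times.

Given $\varepsilon>0$, take an open neighborhood $U$ of $\bar s$ as in (C2). Choose an integer $t$ with $\varphi(t,r,D)\in U$, and then $k>t$ with $\varphi(t,r_k,D)\in U$. The trajectory from the latter point reaches $s$, so $s$ is within $\varepsilon$ of $E(D)$. Since $E(D)$ is closed, $s\in E(D)$. ■

Now fix a partition $\mathcal V_1,\dots,\mathcal V_p$ of the agents into $p\ge2$ nonempty groups. Take
$$\Theta=\Big\{\theta\in\mathbb R_{\ge0}^{m\times p}:\sum_{\alpha=1}^p\theta_{l\alpha}=1\text{ for each }l\Big\}.$$
This polytope has dimension $m(p-1)$, and its facets are given by $\theta_{l\alpha}=0$. Let $D(\theta)$ be the box problem with
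$$\beta_{il}=[1-p\theta_{l\alpha}]_+,\qquad i\in\mathcal V_\alpha.\tag{4}$$
Each row of $\theta$ has an entry of at least $1/p$, so every instance in this family has solution $0$.

*Lemma 4.2:* Suppose that the algorithm stably solves the box problems. Let $\tau:\Sigma\times\Theta\to\mathbb R^K$ be continuous, with $K<m(p-1)$. Then there are an index $l$ and pairs $(s^\alpha,\theta^\alpha)\in\mathcal Z$, $\alpha=1,\dots,p$, such that
$$\tau(s^1,\theta^1)=\dots=\tau(s^p,\theta^p),\qquad\theta^\alpha_{l\alpha}<1/p\ \text{ for all }\alpha.\tag{5}$$

*Proof:* Suppose not. Take $\Omega$ from Lemma 4.1 and set
$$W=\tau(\Omega\times\Theta),\qquad C_{l\alpha}=\tau\big(\{(s,\theta)\in\mathcal Z_\Omega:\theta_{l\alpha}\le1/(2p)\}\big).$$
These sets are compact, and they are nonempty by Lemma 4.1. Since (5) fails, $\bigcap_\alpha C_{l\alpha}=\emptyset$ for each $l$. Hence there is $\eta>0$ with $\max_\alpha\operatorname{dist}(w,C_{l\alpha})\ge2\eta$ for all $w\in W$ and all $l$. Define $\psi:W\to\Theta$ by
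$$\psi_{l\alpha}(w)=\frac{[\operatorname{dist}(w,C_{l\alpha})-\eta]_+}{\sum_{\alpha'}[\operatorname{dist}(w,C_{l\alpha'})-\eta]_+}.$$
The denominator is at least $\eta$, so $\psi$ is Lipschitz.

The map $\tau$ is uniformly continuous on $\Omega\times\Theta$. We can therefore choose $\sigma$ in Lemma 4.1 so that each $\theta$ has a pair $(s',\theta')\in\mathcal Z_\Omega$ with
$$\|\theta-\theta'\|\le1/(2p),\qquad\|\tau(\sigma(\theta),\theta)-\tau(s',\theta')\|\le\eta.$$
If $\theta_{l\alpha}=0$, then $\tau(s',\theta')\in C_{l\alpha}$, and so $\psi_{l\alpha}(\tau(\sigma(\theta),\theta))=0$.

Thus the continuous map $\theta\mapsto\psi(\tau(\sigma(\theta),\theta))$ sends every facet into itself. Lemma 2.2 gives $\psi(W)=\Theta$. But a Lipschitz image of a subset of $\mathbb R^K$ has Hausdorff dimension at most $K<m(p-1)$, a contradiction. ■

### B. Algorithm Design

Write $\mathbf x=col(x_1,\dots,x_n)$ and $h(\mathbf x)=\sum_i(f_i+\iota_{S_i})(x_i)$. Let $Q$ be the Kronecker product of the graph Laplacian with $I_m$. Its range is
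$$Y=\Big\{\mathbf y\in(\mathbb R^m)^n:\sum_iy_i=0\Big\}.$$
Let $B\in\mathbb R^{nm\times K}$ have range $Y$, and scale it so that $2BB^{\mathrm T}\preceq Q$. Consider
$$\dot{\mathbf x}=\operatorname{prox}_h(\mathbf x-Q\mathbf x-Bz)-\mathbf x,\qquad\dot z=B^{\mathrm T}\mathbf x.\tag{6}$$
This is a proximal version of the primal-dual dynamics in [2], [3]. The freedom in $B$ will let us fit it to a signal pattern.

*Theorem 4.1:* Under Assumptions 1–3, algorithm (6) stably solves (1), and every trajectory converges. The same holds for its Euler discretization with a step that depends only on $B$ and $Q$.

*Proof:* The field $F$ is jointly continuous, and it is globally Lipschitz in the state. A point $(\bar{\mathbf x},\bar z)$ is an equilibrium exactly when all $\bar x_i$ agree and $-B\bar z\in\partial h(\bar{\mathbf x})$. Summing the blocks shows that $\bar x_i=x^*$. By Lemma 2.1, equilibria exist, and they can be chosen in a bounded set over any compact family of instances.

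Fix any equilibrium. Put $\xi=\mathbf x-\bar{\mathbf x}$ and $\zeta=z-\bar z$, and write $F=col(d,B^{\mathrm T}\xi)$. Monotonicity of $\partial h$ gives
$$\langle d+Q\xi+B\zeta,\ d+\xi\rangle\le0.\tag{7}$$
The quadratic form
$$V=\tfrac12\|\xi\|^2+\tfrac12\xi^{\mathrm T}(Q-BB^{\mathrm T})\xi+\tfrac12\|\zeta+B^{\mathrm T}\xi\|^2$$
is positive definite, and its Hessian $P$ does not depend on the instance. By (7),
$$\begin{aligned}\langle\nabla V,F\rangle&=\langle\xi+Q\xi+B\zeta,d\rangle+\langle\zeta+B^{\mathrm T}\xi,B^{\mathrm T}\xi\rangle\\&\le-\|d\|^2-\xi^{\mathrm T}Q\xi+\|B^{\mathrm T}\xi\|^2\le-\|F\|^2.\end{aligned}$$
Likewise, an Euler step of size $\gamma=1/\|P\|$ decreases $V$ by at least $\frac\gamma2\|F\|^2$.

In both cases, (C2) and (C3) follow. Also $\liminf\|F\|=0$ along each trajectory, so some cluster point is an equilibrium. Centering $V$ at that point proves convergence, and hence (C1). ■

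### C. Communication and Storage on a Network

The next theorem is our main result.

*Theorem 4.2:* Under Assumptions 1–3, the following are equivalent for any signal pattern, in continuous time and in discrete time.

(a) Some network algorithm with this pattern stably solves all instances of (1).

(b) Some network algorithm with this pattern stably solves the box problems (2).

(c) Every partition of $\mathcal V$ into $p$ groups is crossed by at least $m(p-1)$ signals.

In particular, the least possible number of auxiliary signals is $m(n-1)$.

*Proof:* Clearly (a) implies (b).

*(b) implies (c).* Suppose that a partition violates (c). For the family (4), let $\tau(s,\theta)$ list the values of the crossing signals. Lemma 4.2 provides an index $l$ and pairs $(s^\alpha,\theta^\alpha)$ satisfying (5). Call the evaluation of $F$ at the $\alpha$th pair *run $\alpha$*. In each run, $F=0$ and all outputs are $0$.

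Form a new box problem and a new state by giving the agents of $\mathcal V_\alpha$ their data from $D(\theta^\alpha)$ and their states from $s^\alpha$. This state lies in the product $\Sigma$, and all outputs are again $0$.

We claim that, for every $\alpha$, each signal heard in $\mathcal V_\alpha$ has its value from run $\alpha$. Argue by induction along the list of signals. If the owner of the next signal lies in $\mathcal V_\alpha$, all its inputs are those of run $\alpha$, so the signal has its value from that run. If another group also hears it, then it is a crossing signal, and by (5) it has this value in every run. The claim follows.

Every agent of $\mathcal V_\alpha$ therefore computes the same $F_i$ as in run $\alpha$, namely $0$. The new state is thus an equilibrium with output $0$. However, the $l$th coordinate of the solution of the new problem is
$$\min_\alpha\,(1-p\theta^\alpha_{l\alpha})>0.$$
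This contradicts (C1).

*(c) implies (a).* Let $L_k=\{\mathbf y\in Y:y_i=0\text{ for }i\notin\mathcal A_k\}$. Given $J\subset\{1,\dots,K\}$, join two agents if both belong to some $\mathcal A_k$ with $k\in J$. Let $p$ be the number of resulting components.

The space $\sum_{k\in J}L_k$ consists of the vectors whose blocks sum to zero on each component, so it has dimension $m(n-p)$. No signal in $J$ crosses the partition into components, so (c) gives $K-|J|\ge m(p-1)$. Lemma 2.3, with $r=m(n-1)$, now yields vectors $B_k\in L_k$ that span $Y$.

Use these vectors, suitably scaled, as the columns of $B$ in (6). The owner of signal $k$ stores $z_k$ and sends $w_k=z_k$. It can compute $B_k^{\mathrm T}\mathbf x$, because $\mathcal A_k$ contains only itself and its neighbors. Agent $i$ can compute $(Bz)_i$, which involves only signals that it hears. The proximal map separates over the agents. Hence (6) is a network algorithm with the given pattern, and Theorem 4.1 gives (a).

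Finally, the partition into singletons requires $m(n-1)$ signals. Placing $m$ signals on each edge of a spanning tree satisfies (c) with exactly this number. ■

*Remark 2:* Condition (c) is known as $m$-partition-connectivity of the hypergraph of audiences [19]. Its necessity comes from the dynamics. On a complete graph, a single signal with finitely many values could certify optimality in (2), by naming an active agent for each coordinate.

*Remark 3:* The exact penalty flow of [1] escapes the pasting step. At consensus, the two ends of a link must use opposite values from the set-valued sign function. This shared selection plays the role of a multiplier, although it is neither stored nor transmitted.

Coordinated initialization can remove the signals, as Example 2 shows. It cannot remove the auxiliary states when agents exchange only their states.

*Theorem 4.3:* Consider a continuous algorithm with state $s=col(x_1,\dots,x_n,z)$, where $z\in\mathbb R^K$, with outputs $x_i$, and with any closed state space $\Sigma$. Suppose that each coordinate of $F$ is assigned to one agent and depends only on $s$ and on that agent's data. If the algorithm stably solves the box problems, then $K\ge m(n-1)$. This bound is attained.

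*Proof:* Suppose that $K<m(n-1)$. Apply Lemma 4.2 to the partition into singletons, with $\tau(s,\theta)=z$. The resulting equilibria have the same $z$ and have $\mathbf x=0$, so they are one state $s$.

Give agent $\alpha$ its data from $D(\theta^\alpha)$. Every coordinate of $F$ still vanishes at $s$, whereas the solution of the new problem has a positive coordinate. This contradicts (C1). Algorithm (6) on a spanning tree attains the bound. ■

### D. Storage under Unrestricted Communication

We now remove every restriction on communication and instead specify how the data are accessed. Consider
$$\min_x\ \frac\mu2\|x\|^2+\sum_{i=1}^af_i(x)\quad\text{s.t. }x\in S_1\cap\dots\cap S_b,\tag{8}$$
where $\mu\ge0$ is known, $\mu+a>0$, and Assumptions 1–2 hold. Problem (1) is the case $\mu=0$, $a=b=n$. The case $a=0$ is best approximation. We call the functions $f_i$ and $\iota_{S_i}$ the *terms*.

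A *proximal scheme* is a continuous algorithm that evaluates $F$ through a fixed list of $L$ calls. Call $k$ goes to a prescribed term $h$ and returns the answer
$$r_k=\operatorname{prox}_h^{H_k}(q_k).$$
The query $q_k$ and the positive definite matrix $H_k$ are arbitrary continuous functions of $(s,r_1,\dots,r_{k-1})$. The value of $F$ and the output are arbitrary continuous functions of $(s,r_1,\dots,r_L)$. A term may be called many times, but there is no other access to the data.

*Theorem 4.4:* Suppose that a proximal scheme satisfies at least one of the following.

(i) It stably solves all instances of (8).

(ii) Its state space and its maps are semialgebraic, every instance has an equilibrium, and every equilibrium has output $x^*$.

Then
$$\dim\Sigma\ge m\big(a+\min\{b,m-1\}-1\big).\tag{9}$$
If $b<m$ and $a+b\ge2$, equality is attained by a scheme that satisfies both (i) and (ii).

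*Proof:* If $b\ge m$, fix $S_m,\dots,S_b$ to be one large ball that is inactive in all instances below. Calls to this ball are known continuous maps and can be absorbed into the scheme. We may therefore assume $b<m$. Put $N=a+b$. We may also assume $N\ge2$.

*Step 1: A family of instances.* Let $\mathcal U$ be the space of functions $P(x)/(1+\|x\|^2)^{L+1}$, where $P$ is a polynomial of degree at most $2L+1$. These functions and their first two derivatives are bounded.

Values and gradients of a function in $\mathcal U$ can be prescribed arbitrarily at any $L+1$ or fewer distinct points. Indeed, to prescribe them at one point and make them vanish at the others, take $P$ to be an affine function times the product of the squared distances to the other points.

Let $c=e_1+\dots+e_b$. For $\theta=(u_1,\dots,u_N)\in\mathcal U^N\cong\mathbb R^M$, define
$$f_i(x)=\tfrac12\|x\|^2+u_i(x),\qquad g_j(x)=\tfrac12\big(\|x-c-e_j\|^2-1\big)+u_{a+j}(x),$$
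and $S_j=\{x:g_j(x)\le0\}$. At $\theta=0$ the solution is $c$. All constraints are active there, with gradients $-e_j$ and multipliers $\mu+a>0$. The point $(1+\varepsilon)c$ is strictly feasible for small $\varepsilon>0$.

Let $\Theta$ be a closed ball about $0$ of sufficiently small radius $\delta>0$. The instances in $\Theta$ satisfy Assumptions 1–2, vary continuously, and have strongly convex $f_i,g_j$ and a strictly feasible point. By the implicit function theorem for the optimality conditions, all constraints remain active at the solution, with independent gradients and positive multipliers.

We say that a call is *informative* unless it goes to a set and returns its own query. With $v_k=H_k(q_k-r_k)$, an informative call to a cost or to a set gives, respectively,
$$\nabla f_i(r_k)=v_k,\qquad\text{or}\qquad g_j(r_k)=0,\quad\nabla g_j(r_k)\in\mathbb Rv_k,\quad v_k\ne0.\tag{10}$$
For fixed $r_k$ and $v_k$, either case consists of $m$ independent affine equations on the value and gradient of the corresponding perturbation at $r_k$.

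*Step 2: At each $(s,\theta)\in\mathcal Z$, every term has an informative call with answer $x^*$.* Suppose that some term has none. Since $b<m$, there is $\omega\ne0$ orthogonal to all $\nabla g_j(x^*)$. By optimality, $\omega$ is also orthogonal to the gradient of the total cost at $x^*$.

Choose $u\in\mathcal U$ with $u(x^*)=0$ and $\nabla u(x^*)=\omega$, whose value and gradient vanish at every answer of this term other than $x^*$. Add $\varepsilon u$ to the function $f_i$ or $g_j$ that defines the term. For small $\varepsilon>0$, this gives a valid instance. Informative calls retain their optimality conditions, and the queries of the other calls remain in their sets. By induction on the calls, all answers at $s$ are unchanged. Hence $s$ is an equilibrium of the new instance, with output $x^*$.

But $x^*$ is no longer optimal. If a cost was changed, the stationarity equation fails in the direction $\omega$. If $g_j$ was changed, the inner product of that equation with $\omega$ forces the $j$th multiplier to vanish. The original problem would then also have a multiplier vector with $j$th entry zero, whereas its multipliers are unique and positive. In both cases an equilibrium has the wrong output, a contradiction.

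*Step 3: An upper bound on $\dim\mathcal Z$.* Classify the points of $\mathcal Z$ by which calls are informative and which pairs of answers coincide. There are finitely many classes. Each is the intersection of a closed set and an open set, and hence a countable union of compact sets. Let $X$ be a nonempty compact subset of one class.

An informative call is *new* if no earlier informative call to the same term has the same answer. It is *free* if no earlier call at all has the same answer. Let $\nu$ and $\kappa$ be the numbers of new and free calls, which are constant on $X$. Every free call is new. By Step 2, there are $N$ new calls with the common answer $x^*$, and at most one of them is free. Thus
$$\kappa\le\nu-(N-1).$$

Map $X$ continuously to $\Sigma\times\mathbb R^{m\kappa}$ by recording $s$ and the answers to the free calls. Within the class, every other answer equals its query or a specified earlier answer. By induction, all queries, matrices and answers are therefore constant on each fiber of this map.

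On a fiber, the new calls impose the $m\nu$ affine equations (10) on $\theta$. These equations are independent by Step 1, because new calls to the same term have distinct answers. Each fiber thus has dimension at most $M-m\nu$. Lemma 2.4(ii) gives $\dim X\le\dim\Sigma+m\kappa+M-m\nu$. By Lemma 2.4(i),
$$\dim\mathcal Z\le M+\dim\Sigma-m(N-1).\tag{11}$$

*Step 4: $\dim\mathcal Z\ge M$.* Under (ii), the set $\mathcal Z$ is semialgebraic and projects onto $\Theta$. Projection does not increase the dimension of a semialgebraic set [20, Sec. 2.8], so the claim follows.

Under (i), take $\Omega$ from Lemma 4.1, and suppose that $\dim\mathcal Z_\Omega<M$. Lemma 2.4(iii) gives a continuous map $\rho:\mathcal Z_\Omega\to\mathbb R^M$ with
$$\rho(s,\theta)\ne0,\qquad\|\rho(s,\theta)-\theta\|<\delta.$$
Extend $\rho$ to $\Omega\times\Theta$ by Tietze's theorem. Both properties persist in a neighborhood of the compact set $\mathcal Z_\Omega$. Choose $\sigma$ in Lemma 4.1 so that all pairs $(\sigma(\theta),\theta)$ lie in this neighborhood. Then $\theta\mapsto\theta-\rho(\sigma(\theta),\theta)$ maps the ball $\Theta$ continuously into itself and has no fixed point. This contradicts Brouwer's theorem.

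Together with (11), Step 4 proves (9).

*Step 5: Attainment.* Let $J_1,\dots,J_N$ be the proximal maps of the terms, with $\frac\mu2\|x\|^2$ added to the first term. Each is evaluated by one call. The linear scheme of Malitsky and Tam [10] is
$$\begin{aligned}r_1&=J_1(s_1),\\r_i&=J_i(s_i-s_{i-1}+r_{i-1}),&&1<i<N,\\r_N&=J_N(r_1+r_{N-1}-s_{N-1}),\\s_i^+&=s_i+\tfrac12(r_{i+1}-r_i),&&1\le i<N,\end{aligned}$$
with state in $\mathbb R^{m(N-1)}$ and output $r_1$. They prove that this map is averaged nonexpansive. Its fixed points are $s_i=x^*+y_1+\dots+y_i$, with $y_i$ as in Lemma 2.1, and they have output $x^*$. The iterates of an averaged map with a fixed point converge, and their distance to each fixed point is nonincreasing. With Lemma 2.1, this gives (C1)–(C3). ■

*Remark 4:* The lower bounds in [9], [10] concern linear schemes that must handle all maximal monotone operators. Theorem 4.4 allows nonlinear schemes, repeated calls and adaptive metrics, and it needs only smooth strongly convex data. It does not cover direct evaluation of $\nabla f_i$ or $\nabla g_j$.

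## V. Examples

We give two analytical examples.

*Example 1:* Suppose that link $e$ carries $k_e$ auxiliary signals, heard only by its endpoints. By the theorem of Tutte [21] and Nash-Williams [22], condition (c) says that the multigraph with $k_e$ copies of each link contains $m$ edge-disjoint spanning trees.

On a cycle, it suffices to check partitions into arcs. Any $p$ links must then carry at least $m(p-1)$ signals, which is equivalent to
$$\sum_{e\in\mathcal E}[m-k_e]_+\le m.$$
The second simulation in [1] uses a cycle with $n=30$ and $m=10$. On this network, a continuous network algorithm needs $290$ auxiliary signals to stably solve the box problems. Nine signals on every link do not suffice, whatever the private memory. Nine on ten of the links and ten on the other twenty suffice for every instance of (1).

*Example 2:* Independent initialization cannot be dropped from Theorem 4.2. Take $B=(Q/2)^{1/2}$ and $v=Bz$ in (6). This gives dynamics of the type studied in [4]:
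$$\dot{\mathbf x}=\operatorname{prox}_h(\mathbf x-Q\mathbf x-v)-\mathbf x,\qquad\dot v=\tfrac12Q\mathbf x.$$
By Theorem 4.1, they stably solve (1) on the state space $\sum_iv_i=0$. Only the decisions are transmitted, but the state space is not a product. Theorem 4.3 still applies, and the auxiliary state $v$ has exactly $m(n-1)$ degrees of freedom.

## VI. Conclusion

For continuous time-invariant algorithms that are stable and initialized independently, we have characterized the auxiliary communication needed to handle different local constraints. Primal-dual dynamics attain every feasible pattern, so no algorithm in this class achieves any part of the saving of the exact penalty method. We have also shown that nonlinearity and repeated calls cannot reduce the state of a stable proximal scheme with fewer than $m$ constraint sets. The exact state dimension for $m$ or more sets remains open.
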